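# Approximation by Simple Poles: A Short Proof of the Suboptimality Bound for System Level Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher, Hug, and Dörfler showed that restricting system level synthesis to prescribed simple poles increases the optimal cost by at most a constant times the geometric error of the pole selection. Their theorem assumes a rational optimal response and, through an assumption stated in their Part I, a stable plant. This paper gives a short, self-contained proof. Each optimal pole is exchanged for nearby prescribed poles by a scalar multiplier close to one, and the error is estimated only on the unit circle. The constant is explicit and does not depend on the separation between prescribed poles and plant poles. A matrix multiplier extends the bound to every stabilizable plant whenever the design is feasible, and feasibility is shown to depend only on the number of prescribed poles.

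## I. Introduction

In [1], Fisher, Hug, and Dörfler introduced the simple pole approximation (SPA), which represents a stable transfer function using a prescribed finite set of simple poles. In [2] they combined it with system level synthesis (SLS) [3] to obtain a finite dimensional convex program for mixed $\mathcal H_2/\mathcal H_\infty$ state feedback design. Their main result, [2, Theorem 1], bounds the suboptimality of this program linearly in the geometric error of the pole selection. Du and Li [4] later carried the approximation bound of [1] to continuous time, and SPA designs are developed further in [5].

The proof in [2] is long. It first approximates the input response using [1, Theorem 1]. It then puts the plant in Jordan form and compares the partial fraction coefficients of the optimal and approximate state responses, which takes five lemmas and a corollary. These coefficients can blow up when prescribed poles approach one another or a plant pole, so many cancellations must be tracked. The resulting constant depends on a separation parameter $\delta$.

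This paper proves the theorem without computing any of these coefficients. The principal part of the optimal input response at a pole $q$ is multiplied by factors $(z-q)/(z-p)$, with $p$ a prescribed pole near $q$. The factors remove the pole at $q$ and are close to one on the unit circle. The state error is a fixed transfer function times the input error, so it needs no separate analysis. No lemma or theorem of [1] or [2] is used in this proof.

The hypotheses of [2, Theorem 1] place the plant poles in the open unit disk, although the surrounding discussion concerns all stabilizable plants. We cover that wider setting too. There the design is feasible exactly when the number of prescribed poles reaches a threshold, which is at most the state dimension, and the same bound then holds.

Several ingredients come from earlier work. Replacing a repeated pole by its nearest prescribed poles, and using conjugate symmetry to obtain real coefficients, are ideas of [1]. Defining the state response through the SLS constraint, and the final triangle inequality, follow [2]. For unstable plants we draw on the affine structure familiar from the Youla parameterization [6] and on the classical interpolation conditions for internal stability [7]. The contribution here is the use of multipliers and a direct error identity in place of the coefficient analysis.

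Section II sets up the problem, and Section III reviews SPA and its assumptions. Section IV states the results, Section V gives an example, Section VI contains the proofs, and Section VII concludes.

## II. Preliminaries

Let $\mathbb D$ be the open unit disk. A rational matrix is *stable* if its poles lie in $\mathbb D$, and *real* if its coefficients are real. We write $\|S\|_\infty$ for the supremum of the spectral norm of $S(z)$ over $|z|=1$.

### A. Problem Setup

The plant is

$$x(k+1)=Ax(k)+Bu(k)+\hat Bw(k),\qquad y(k)=Cx(k)+Du(k),$$

with real matrices and $x(k)\in\mathbb R^n$. Let $\sigma$ be the spectrum of $A$. Call a pair $\Phi=\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix}$ *admissible* if it is rational, strictly proper, stable, and satisfies the SLS constraint

$$(zI-A)\Phi_x-B\Phi_u=I. \tag{1}$$

Admissible pairs are allowed to have complex coefficients. The cost of a pair is

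$$J(\Phi)=\|T\|_{\mathcal H_2}+\lambda\|T\|_{\infty},\qquad T=[\,C\ \ D\,]\,\Phi\,\hat B-T_{\rm desired},$$

where $\lambda\ge0$. Let $J^*$ be the infimum of $J$ over real admissible pairs. Since relative errors are considered, we take $0<J^*<\infty$. The *problem data* are $A,B,\hat B,C,D,T_{\rm desired}$, and $\lambda$.

A matrix of rank at most $n$ has Frobenius norm at most $\sqrt n$ times its spectral norm. The triangle inequality therefore gives

$$J(\Psi)\le J(\Phi)+L\|\Psi-\Phi\|_\infty,\qquad L=(\sqrt n+\lambda)\,\|[\,C\ \ D\,]\|_2\,\|\hat B\|_2. \tag{2}$$

The case $\lambda=\infty$ is understood as the pure $\mathcal H_\infty$ cost, for which (2) holds with $1$ in place of $\sqrt n+\lambda$.

## III. Review of Simple Pole Approximation

### A. Control Design

Let $\mathcal P\subset\mathbb D$ be finite, and let $\mu_s$ be the multiplicity of $s\in\sigma$. The SPA design minimizes $J$ over the real admissible pairs of the form

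$$\Phi_u=\sum_{p\in\mathcal P}\frac{H_p}{z-p},\qquad \Phi_x=\sum_{p\in\mathcal P\setminus\sigma}\frac{G_p}{z-p}+\sum_{s\in\sigma}\sum_{i=1}^{\mu_s+1}\frac{G_{(s,i)}}{(z-s)^i}. \tag{3}$$

In [2, Eqs. (7)–(9)], this program is written by matching coefficients in (1) and expressing the norms in the time domain. Let $J(\mathcal P)$ be its optimal value, with $J(\mathcal P)=\infty$ if it is infeasible.

### B. Assumptions and Certificate

Fix an optimal pair $\Phi^*$, which exists by Assumption A6 below. Let $\mathcal Q$ be the set of poles of $\Phi_u^*$, let $m_q$ be the order of $q\in\mathcal Q$, and write

$$\Phi_u^*=\sum_{q\in\mathcal Q}S_q,\qquad S_q(z)=\sum_{j=1}^{m_q}\frac{H^*_{(q,j)}}{(z-q)^j}. \tag{4}$$

If $\mathcal Q$ is empty, then $\Phi^*$ already has the form (3) and $J(\mathcal P)=J^*$. We therefore assume it is nonempty and set $m_{\max}=\max_q m_q$.

Let $\mathcal P(q)$ consist of the $m_q$ points of $\mathcal P$ nearest to $q$, with ties broken arbitrarily. Define

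$$D(\mathcal P)=\max_{q\in\mathcal Q}\ \max_{p\in\mathcal P(q)}|p-q|,\qquad \rho(\mathcal P)=\sup_{z\in\mathbb D}\ \min_{p\in\mathcal P}|z-p|.$$

The first quantity is the geometric error defined in [1]. In [2], the symbol $D(\mathcal P)$ is instead recalled as the covering radius $\rho(\mathcal P)$. We prove the bound for both.

The assumptions of [1] and [2] are as follows.

- **(A1)** For some $r\in(0,1)$, every $p\in\mathcal P$ has $|p|\le r$.
- **(A2)** $|\mathcal P|\ge m_{\max}$.
- **(A3)** $\mathcal P$ is closed under complex conjugation.
- **(A4)** $D(\mathcal P)<1$.
- **(A5)** $\sigma\subset\mathbb D$, and for each $q\in\mathcal Q$ the sets $\mathcal P(q)$ and $\sigma\setminus\{q\}$ are disjoint.
- **(A6)** $(A,B)$ is stabilizable, and $J^*$ is attained by a real admissible pair $\Phi^*$.

Let $\delta$ be the least distance between the pairs of sets in A5. Under A1–A6, [2, Theorem 1] bounds $(J(\mathcal P)-J^*)/J^*$ by a constant times the geometric error. For fixed problem data, that constant depends on $\Phi^*$, $r$, and $\delta$.

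## IV. Main Results

### A. Suboptimality Bound

The first result contains [2, Theorem 1]. It needs neither A4 nor the disjointness condition in A5.

**Theorem 1 (General Suboptimality Bound).** *Suppose A1–A3 and A6 hold and $\sigma\subset\mathbb D$. Then*

$$\frac{J(\mathcal P)-J^*}{J^*}\le\hat K\,D(\mathcal P)\le(2m_{\max}-1)\,\hat K\,\rho(\mathcal P), \tag{5}$$

*where*

$$\hat K=\frac{L}{J^*}\Big(1+\|(zI-A)^{-1}B\|_\infty\Big)\sum_{q\in\mathcal Q}\Big(\frac{3}{1-r}\Big)^{m_q}\|S_q\|_\infty .$$

The constant depends on the pole selection only through $r$.

### B. Stabilizable Plants

Let $\nu$ be the least number of poles of $\Phi_u$, counted by order, among all real admissible pairs. Then $\nu=0$ exactly when $\sigma\subset\mathbb D$. Also $\nu\le n$, since a stabilizing static gain $K$ gives $\Phi_u=K(zI-A-BK)^{-1}$.

**Theorem 2 (Bound for Stabilizable Plants).** *Suppose A1–A3 and A6 hold, with no restriction on $\sigma$.*

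*a. If $|\mathcal P|<\nu$, the SPA design is infeasible.*

*b. If $|\mathcal P|\ge\nu$, it is feasible, and (5) holds with a constant $\hat K$ depending only on the problem data, $\Phi^*$, and $r$.*

*c. There are $\epsilon,\hat K_0>0$, depending only on the problem data and $\Phi^*$, such that $D(\mathcal P)\le\epsilon$ implies (5) with $\hat K=\hat K_0$.*

Part (c) recovers [2, Corollary 1] and extends it to unstable plants.

**Corollary 1 (Spiral Suboptimality Bound).** *Suppose A6 holds, and let $\mathcal P_\ell=\{\sqrt{k/\ell}\;e^{\pm2i\sqrt{\pi k}}:1\le k<\ell\}$. There is a constant $K'$ such that, for all sufficiently large $\ell$,*

$$\frac{J(\mathcal P_\ell)-J^*}{J^*}\le\frac{K'}{\sqrt\ell}.$$

## V. Example

This example shows that, for unstable plants, the condition $|\mathcal P|\ge\nu$ does not follow from the remaining assumptions. Take $A=\operatorname{diag}(2,3,4,5)$, $B=(1,1,1,1)^\top$, $\hat B=I$, $y=(x,0)\in\mathbb R^5$, and $\lambda=0$. By controllability, some real gain $K$ gives $A+BK$ four distinct eigenvalues in $\mathbb D$. Set

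$$T_{\rm desired}=\begin{bmatrix}(zI-A-BK)^{-1}\\ z^{-1}(1,0,0,0)\end{bmatrix}.$$

Then $K$ is optimal, $J^*=1$, and $m_{\max}=1$. The selection $\mathcal P=\{p:p^3=1/8\}$ has $D(\mathcal P)\le\rho(\mathcal P)=\sqrt3/2$. Hence A1–A6 all hold, except for the inclusion $\sigma\subset\mathbb D$.

In a stable pair of the form (3), every $G_{(s,i)}$ vanishes. Then (1) gives $(pI-A)G_p=BH_p$ and $\sum_pG_p=I$. Three matrices of rank at most one would thus sum to the $4\times4$ identity, which is impossible. Admitting unstable terms would not help, since they appear in $y$ and make the time domain cost infinite.

This is consistent with [2, Theorem 1]. It does show that the statement in [2] that stabilizability ensures feasibility requires sufficiently many poles.

## VI. Proofs

### A. Proof of Theorem 1

Lemma 1 lets us work with complex coefficients and check only the poles of the input response. Lemma 2 serves only to compare the two definitions of the geometric error.

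**Lemma 1.** *Suppose A3 holds. Let $\Phi$ and $\Psi$ be admissible, with $\Phi$ real. If the poles of $\Psi_u$ are simple and lie in $\mathcal P$, then*

$$J(\mathcal P)\le J(\Phi)+L\|\Psi-\Phi\|_\infty .$$

*Proof.* Replace $\Psi(z)$ by $\frac12\big(\Psi(z)+\overline{\Psi(\bar z)}\big)$. This makes $\Psi$ real, preserves the hypotheses, and does not increase $\|\Psi-\Phi\|_\infty$. By (1), $\Psi_x=(zI-A)^{-1}(I+B\Psi_u)$. Its poles have order at most $\mu_s+1$ at $s\in\sigma$, and all others are simple and lie in $\mathcal P$. So $\Psi$ has the form (3), and (2) gives the claim. ∎

**Lemma 2.** *Under A2, $D(\mathcal P)\le(2m_{\max}-1)\rho(\mathcal P)$.*

*Proof.* Fix $q\in\mathcal Q$ and order the points of $\mathcal P$ by their distances $d_1\le d_2\le\cdots$ from $q$. Clearly $d_1\le\rho(\mathcal P)$. On the segment from $q$ to the $(j+1)$th point, take the point at distance $(d_j+d_{j+1})/2$ from $q$. It lies in $\mathbb D$ and is at least $(d_{j+1}-d_j)/2$ away from every point of $\mathcal P$. Hence $d_{j+1}\le d_j+2\rho(\mathcal P)$, and so $d_{m_q}\le(2m_q-1)\rho(\mathcal P)$. ∎

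*Proof of Theorem 1.* With $S_q$ as in (4), define

$$f_q(z)=\prod_{p\in\mathcal P(q)}\frac{z-q}{z-p},\qquad \Psi_u=\sum_{q\in\mathcal Q}f_qS_q,\qquad \Psi_x=(zI-A)^{-1}(I+B\Psi_u).$$

Each $f_qS_q$ is a matrix polynomial of degree less than $m_q$ divided by $\prod_{p\in\mathcal P(q)}(z-p)$. So $\Psi_u$ is strictly proper with simple poles in $\mathcal P$, even if the sets $\mathcal P(q)$ overlap. Since $\sigma\subset\mathbb D$, the pair $\Psi$ is admissible. Subtracting the constraints (1) for $\Psi$ and $\Phi^*$ gives

$$\Psi-\Phi^*=\begin{bmatrix}(zI-A)^{-1}B\\ I\end{bmatrix}\sum_{q\in\mathcal Q}(f_q-1)S_q. \tag{6}$$

Each factor of $f_q$ equals $1+\frac{p-q}{z-p}$, and $|z-p|\ge1-r$ on the unit circle. Therefore

$$\|f_q-1\|_\infty\le\Big(1+\frac{D(\mathcal P)}{1-r}\Big)^{m_q}-1\le\Big(\frac3{1-r}\Big)^{m_q}D(\mathcal P). \tag{7}$$

The last step holds because the middle expression is convex in $D(\mathcal P)\in[0,2]$, vanishes at $0$, and is at most $(3/(1-r))^{m_q}$ at $2$.

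Substituting (6) and (7) into Lemma 1 with $\Phi=\Phi^*$ gives the first inequality in (5). Lemma 2 gives the second. ∎

### B. Proofs of Theorem 2 and Corollary 1

For an unstable plant, the state response constructed above need not be stable. Lemma 3 remedies this by normalizing the multiplier on the unstable modes.

**Lemma 3.** *Let $\Phi$ be real and admissible, and let $q_1,\dots,q_N$ be the poles of $\Phi_u$, repeated by order. There is $c>0$ such that, for every finite $\mathcal P\subset\mathbb D$ satisfying A3 and all distinct $p_1,\dots,p_N\in\mathcal P$,*

$$J(\mathcal P)\le J(\Phi)+c\,\frac{\sum_i|p_i-q_i|}{\prod_i(1-|p_i|)}.$$

*Proof.* A real change of state coordinates $x\mapsto Vx$ sends $(\Phi_x,\Phi_u)$ to $(V\Phi_xV^{-1},\Phi_uV^{-1})$ and preserves poles and costs. So assume $A=\operatorname{diag}(A_1,A_2)$, where all eigenvalues of $A_1$ and none of $A_2$ lie in $\mathbb D$. Either block may be absent.

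Put $a(z)=\prod_i(z-q_i)$ and $b(z)=\prod_i(z-p_i)$. The matrix $a(A_2)$ is invertible because every $q_i$ lies in $\mathbb D$. Define

$$R_b=\operatorname{diag}\big(I,\ b(A_2)a(A_2)^{-1}\big),\qquad F=\frac ab\,R_b,\qquad \Phi^{\rm ol}=\begin{bmatrix}(zI-A)^{-1}\\0\end{bmatrix},$$

and let

$$\Psi=\Phi F+\Phi^{\rm ol}(I-F).$$

Both $\Phi$ and $\Phi^{\rm ol}$ satisfy (1), so $\Psi$ does too. It is strictly proper because $F$ is proper. Since $a\Phi_u$ is a polynomial, the poles of $\Psi_u=a\Phi_uR_b/b$ are simple and lie in $\mathcal P$. Moreover,

$$\Psi-\Phi=\frac{E(b)}{b},\qquad E(b):=(\Phi^{\rm ol}-\Phi)(bI-aR_b). \tag{8}$$

The formula for $E(b)$ makes sense for every polynomial $b$ of degree at most $N$. It is linear in $b$, and $E(a)=0$. For any such $b$, a finite pole of $E(b)$ outside $\mathbb D$ could only come from the block

$$(zI-A_2)^{-1}\big[b(z)a(A_2)-a(z)b(A_2)\big]a(A_2)^{-1}.$$

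This block is a polynomial in $z$, because $z-w$ divides $b(z)a(w)-a(z)b(w)$. So all finite poles of $E(b)$ lie in $\mathbb D$. In particular, $\|E(b)\|_\infty<\infty$, and $\Psi$ is admissible by (8).

A linear map on a finite dimensional space is bounded. Hence, for some $c'$ independent of the $p_i$,

$$\|E(b)\|_\infty=\|E(b-a)\|_\infty\le c'\|b-a\|_\infty\le c'\,2^{N-1}\sum_i|p_i-q_i|,$$

where the last step exchanges the factors of $a$ for those of $b$ one at a time. Finally, $|b(z)|\ge\prod_i(1-|p_i|)$ on the unit circle, so (8) and Lemma 1 give the claim. ∎

*Proof of Theorem 2.* Part (a) follows from the definition of $\nu$, since $\Phi_u$ in (3) has at most $|\mathcal P|$ poles.

For part (c), choose $\epsilon>0$ so that the closed disks of radius $2\epsilon$ about the points of $\mathcal Q$ are disjoint and contained in $\mathbb D$. If $D(\mathcal P)\le\epsilon$, then the sets $\mathcal P(q)$ are disjoint and their points satisfy $1-|p|\ge\epsilon$. Apply Lemma 3 to $\Phi^*$, matching the $m_q$ copies of $q$ with the points of $\mathcal P(q)$. With $N=\sum_qm_q$, this yields

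$$J(\mathcal P)-J^*\le cN\epsilon^{-N}D(\mathcal P).$$

For part (b), it remains to consider $D(\mathcal P)>\epsilon$. Fix, independently of $\mathcal P$, a real admissible pair $\Phi^0$ attaining $\nu$. Its cost is finite by (2). Apply Lemma 3 to $\Phi^0$ and any $\nu$ distinct points of $\mathcal P$, and call its constant $c_0$. Then

$$J(\mathcal P)\le M:=J(\Phi^0)+2\nu c_0(1-r)^{-\nu},$$

so $J(\mathcal P)-J^*\le(M/\epsilon)D(\mathcal P)$.

In both cases, dividing by $J^*$ and applying Lemma 2 gives (5). ∎

*Proof of Corollary 1.* The set $\mathcal P_\ell$ has $2\ell-2$ points and satisfies A1–A3 for large $\ell$. We use the geometric estimate of [1, Theorem 4], which states that $D(\mathcal P_\ell)\le c_S/\sqrt\ell$ with $c_S$ independent of $\ell$. Thus $D(\mathcal P_\ell)\le\epsilon$ for large $\ell$, and Theorem 2(c) gives the result with $K'=\hat K_0c_S$. ∎

## VII. Conclusion

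The suboptimality bound of Fisher, Hug, and Dörfler follows from the error identity (6) and the scalar estimate (7), with no Jordan form and no separation between prescribed poles and plant poles. Normalizing the multiplier on the unstable modes gives the same bound for every stabilizable plant with a rational optimal response, provided at least $\nu$ poles are prescribed. With fewer poles the design is infeasible. A natural next question is whether the argument extends to output feedback, where the responses satisfy affine constraints on both sides.

## References

Theorem and equation numbers for [1] and [2] refer to the arXiv versions.

[1] M. W. Fisher, G. Hug, and F. Dörfler, "Approximation by simple poles – Part I: Density and geometric convergence rate in Hardy space," *IEEE Trans. Autom. Control*, vol. 69, no. 8, pp. 4894–4909, 2024. arXiv:2207.03982.

[2] M. W. Fisher, G. Hug, and F. Dörfler, "Approximation by simple poles – Part II: System level synthesis beyond finite impulse response," arXiv:2203.16765, 2022.

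[3] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control*, vol. 47, pp. 364–393, 2019.

[4] Y. Du and J. S. Li, "Distributed continuous-time control via system level synthesis," arXiv:2410.08135, 2024.

[5] Z. Fang, "Convex reparameterizations for efficient mixed $\mathcal H_2/\mathcal H_\infty$ feedback control," M.A.Sc. thesis, University of Waterloo, 2025.

[6] D. C. Youla, H. A. Jabr, and J. J. Bongiorno, "Modern Wiener–Hopf design of optimal controllers – Part II: The multivariable case," *IEEE Trans. Autom. Control*, vol. 21, no. 3, pp. 319–338, 1976.

[7] J. C. Doyle, B. A. Francis, and A. R. Tannenbaum, *Feedback Control Theory*. Macmillan, 1992.
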